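# A Short Proof of the Estimation Error Bound for the Constrained Lasso

Claude

*Autonomous unpublished manuscript*

***Abstract*— Zerbib, Li, Hsieh, and Cevher bounded the estimation error of the constrained lasso for a parameter that need not be sparse and whose ℓ₁-norm may be over-estimated. This paper gives a shorter proof of their main theorem, with an explicit constant. The idea is to overwrite some entries of the noise correlation vector with the signs of the true parameter. The error bound can then be read from one identity. The proof uses no cone inequality, no first-order optimality condition, and no quoted concentration inequality.**

## I. Introduction

### A. Problem Formulation

Let $X\in\mathbb R^{n\times p}$ be a fixed design matrix, and suppose that we observe
$$y=X\beta^*+\sigma w,$$
where $\beta^*\in\mathbb R^p$ is unknown, $\sigma>0$, and $w$ is random noise. The constrained lasso [11] with radius $c>0$ is
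$$\hat\beta_n\in\arg\min_\beta\{f_n(\beta):\|\beta\|_1\le c\},\qquad f_n(\beta):=\frac1{2n}\|y-X\beta\|_2^2. \tag{1}$$

Zerbib, Li, Hsieh, and Cevher [14, Theorem IV.1] bounded $\|\hat\beta_n-\beta^*\|_2$ for every $c\ge\|\beta^*\|_1$, without assuming that $\beta^*$ is sparse. The purpose of this paper is to simplify the proof of that theorem.

### B. Related Work

For sparse $\beta^*$ and $c=\|\beta^*\|_1$, the textbook proof rests on a *cone inequality*, which controls the $\ell_1$-norm of the error by its entries on the support of $\beta^*$ [4, Theorem 11.1], [13, Theorem 7.13]. The analysis of penalized estimators in [7] adds a term for approximate sparsity. The proof in [14] follows this route, with a further term for $c-\|\beta^*\|_1$. We know of no shorter published proof of the full theorem.

Two recent papers treat an over-estimated radius under random designs. The lasso bound in [8] holds in expectation and is uniform over the $\ell_1$-ball. The bound in [15] has a mismatch term that does not vanish as $n$ grows. Neither contains the theorem of [14].

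The closest precedent for the present argument is the known device of subtracting a subgradient, or a normal vector of the constraint set, from the noise. It appears in the Gaussian width computations of Stojnic [10] and Chandrasekaran et al. [3, Propositions 3.6 and 3.10], and in the denoising bound of Oymak and Hassibi [9, Lemma 4.2]. Our choice of vector is modeled on theirs. A normal vector also appears in [6, Section 3.1], where it is set to zero. Lecué and Mendelson [5] use the related idea of almost norming functionals for penalized estimators.

### C. Contributions

This paper observes that the subtracted vector need not be normal. For a suitable choice, its failure to be normal is bounded by exactly the term of [14] that accounts for approximate sparsity and the excess radius. This has two consequences.

- The cone inequality, and the ensuing bound on the ratio of the $\ell_1$- and $\ell_2$-norms of the error, become unnecessary. The single display (5) replaces them.
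- With a direct estimate of the noise, the theorem has a complete proof without auxiliary lemmas or cited results (Section V-A). The unspecified constant of [14] can be taken to be $4\sqrt2$.

## II. Notation and Basic Definitions

The columns of $X$ are $x_1,\dots,x_p$. For $\mathcal S\subseteq\{1,\dots,p\}$, we write $\mathcal S^c$ for its complement, $|\mathcal S|$ for its cardinality, and $v_{\mathcal S}$ for the restriction of a vector $v$ to $\mathcal S$. We set $\operatorname{sign}(0):=0$. We take $p\ge2$, as the main theorem is vacuous for $p=1$.

**Definition II.1.** The *subgaussian norm* of a random variable $\eta$ is
$$\|\eta\|_{\psi_2}:=\sup_{q\ge1}q^{-1/2}(\mathbb E|\eta|^q)^{1/q}.$$

## III. Relaxed Restricted Strong Convexity

### A. Definition

**Definition III.1** (Relaxed RSC [6], [14])**.** The *$(\mu,t_n)$-relaxed restricted strong convexity (RSC) condition* requires that
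$$\frac1n\|Xv\|_2^2\ge\mu\|v\|_2^2\qquad\text{whenever }\|\beta^*+v\|_1\le c\text{ and }\|v\|_2>t_n.$$

*Remark.* In [14] the left-hand side is written as $\langle\nabla f_n(\beta^*+v)-\nabla f_n(\beta^*),v\rangle$. This is the same quantity, because $\nabla f_n(\beta)=X^T(X\beta-y)/n$.

### B. Discussions

The relaxed RSC condition reduces the problem to bounding $\langle X^Tw,\Delta\rangle$, where $\Delta:=\hat\beta_n-\beta^*$. The existing proof does so in three stages.

1) Pass to $\|\Delta\|_1$ by Hölder's inequality.
2) Split both $\beta^*$ and $\Delta$ along $\mathcal S$, and derive a cone inequality.
3) Convert the cone inequality into a bound on $\|\Delta\|_1/\|\Delta\|_2$.

The normal vector device avoids these stages, by subtracting from the noise a vector $u$ with $\langle u,\beta-\beta^*\rangle\le0$ for all feasible $\beta$. When $c>\|\beta^*\|_1$, however, $\beta^*$ is an interior point and only $u=0$ qualifies.

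We therefore allow any $u$ with $\|u\|_\infty\le1$, at the cost $\langle u,\Delta\rangle\le c-\langle u,\beta^*\rangle$. This cost is small when $u$ equals $\operatorname{sign}(\beta^*)$ on the large entries of $\beta^*$ and $c$ is close to $\|\beta^*\|_1$.

## IV. Main Result and Its Implications

The assumptions are those of [14], except that the noise entries need not be identically distributed.

**Assumption 1.** *The entries of $w$ are independent, have mean zero, and have subgaussian norm at most $1$.*

**Assumption 2.** *Every column of $X$ satisfies $\|x_j\|_2^2\le n$.*

**Assumption 3.** *Definition III.1 is satisfied with parameters $\mu>0$ and $t_n>0$.*

**Theorem IV.1** (cf. [14, Theorem IV.1])**.** *Let $c\ge\|\beta^*\|_1$, let Assumptions 1–3 hold, and fix $\tau>0$. With probability at least $1-2p^{-\tau}$, every solution of (1) satisfies*
$$\|\hat\beta_n-\beta^*\|_2\le\max\{t_n,\ \rho\,\gamma(t_n;\beta^*,\mathcal S)\} \tag{2}$$
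*for all $\mathcal S\subseteq\{1,\dots,p\}$, where*
$$\rho:=\frac{4\sqrt2\,\sqrt{1+\tau}}{\mu}\,\sigma\sqrt{\frac{\log p}{n}},\qquad
\gamma(t;\beta^*,\mathcal S):=2\sqrt{|\mathcal S|}+\frac{2\|\beta^*_{\mathcal S^c}\|_1+c-\|\beta^*\|_1}{t}. \tag{3}$$

*Proof.* See Section V-A. □

Since $2<e$, this gives the statement in [14], which has probability $1-ep^{-\tau}$, with $c_3=4\sqrt2$.

*Remark.* The condition $c\ge\|\beta^*\|_1$ is stated in Section I-C of [14] and is used in the proof there. The normalization in [14] is printed with the indices of $X$ transposed. Assumption 2 is the form used in that proof.

The rates for sparse and weakly sparse parameters follow as in [14].

**Corollary 1.** *If $\beta^*$ has $s$ non-zero entries and $c=\|\beta^*\|_1$, then, under the hypotheses and with the probability of Theorem IV.1,*
$$\|\hat\beta_n-\beta^*\|_2\le\max\{t_n,\ 2\rho\sqrt s\}.$$

*Proof.* Take $\mathcal S$ to be the support of $\beta^*$. □

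**Corollary 2.** *If $\sum_j|\beta_j^*|^q\le C_q$ for some $q\in(0,1]$, then, under the hypotheses and with the probability of Theorem IV.1,*
$$\|\hat\beta_n-\beta^*\|_2\le\max\{t_n,\ 3R\},\qquad R:=\sqrt{C_q\rho^{2-q}+\rho\,(c-\|\beta^*\|_1)}.$$

*Proof.* See Section V-B. □

## V. Proofs

### A. Proof of Theorem IV.1

Set $L:=(1+\tau)\log p$ and $\xi:=X^Tw/\sqrt{8nL}$, so that $2\sigma X^Tw=\mu n\rho\,\xi$. We show that (2) holds whenever $\|\xi\|_\infty\le1$, and then bound the probability of this event.

**The error bound.** Let $\Delta:=\hat\beta_n-\beta^*$ and $r:=\|\Delta\|_2$. We may assume that $r>t_n$. Since $\beta^*$ is feasible, $f_n(\hat\beta_n)\le f_n(\beta^*)$, which expands to $\|X\Delta\|_2^2\le2\sigma\langle X^Tw,\Delta\rangle$. By Assumption 3,
$$r^2\le\rho\,\langle\xi,\Delta\rangle. \tag{4}$$

Let $u$ be the vector $\xi$ with $\xi_j$ replaced by $\operatorname{sign}(\beta_j^*)$ for each $j\in\mathcal S$. Then $\|\xi-u\|_2\le2\sqrt{|\mathcal S|}$ and $\|u\|_\infty\le1$. Hence, term by term,
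$$\begin{aligned}
\langle\xi,\Delta\rangle&=\langle\xi-u,\Delta\rangle+\langle u,\hat\beta_n\rangle-\langle u,\beta^*\rangle\\
&\le2\sqrt{|\mathcal S|}\,r+c-\big(\|\beta^*_{\mathcal S}\|_1-\|\beta^*_{\mathcal S^c}\|_1\big)\;=\;r\,\gamma(r;\beta^*,\mathcal S).
\end{aligned} \tag{5}$$
The numerator in the definition of $\gamma$ is non-negative, so (4) and (5) give
$$r\le\rho\,\gamma(r;\beta^*,\mathcal S)\le\rho\,\gamma(t_n;\beta^*,\mathcal S).$$

**The probability.** We have $e^a\le a+2\cosh a-1$, because $e^{-a}\ge1-a$. Also, $(2k)!/k!=(k+1)\cdots(2k)\ge2k^k$ for $k\ge1$. Assumption 1 gives $\mathbb Ew_i=0$ and $\mathbb Ew_i^{2k}\le(2k)^k$. Therefore, for every real $\theta$,
$$\mathbb Ee^{\theta w_i}\le1+2\sum_{k\ge1}\frac{(2k)^k\theta^{2k}}{(2k)!}\le\sum_{k\ge0}\frac{(2\theta^2)^k}{k!}=e^{2\theta^2}. \tag{6}$$
By independence and Assumption 2,
$$\mathbb Ee^{\pm2L\xi_j}\le e^{L\|x_j\|_2^2/n}\le e^L. \tag{7}$$
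By Markov's inequality, each of the $2p$ events $\{\pm\xi_j>1\}$ has probability at most $e^{-L}$. Thus $\mathbb P\{\|\xi\|_\infty>1\}\le2pe^{-L}=2p^{-\tau}$. □

### B. Proof of Corollary 2

We use the thresholding argument of [7], [14]. For $\mathcal S:=\{j:|\beta_j^*|>\rho\}$, we have $|\mathcal S|\le C_q\rho^{-q}$ and $\|\beta^*_{\mathcal S^c}\|_1\le C_q\rho^{1-q}$. Assumption 3 remains true when $t_n$ is increased to $t:=\max\{t_n,3R\}$. Moreover,
$$\rho\,\gamma(t;\beta^*,\mathcal S)\le2R+\frac{2R^2}{t}\le3R\le t.$$
Theorem IV.1, applied with $t$ in place of $t_n$, gives the claim. □

## VI. Discussions

The proof in [14] is already elementary, and two of its ingredients remain here: the use of the relaxed RSC condition when $r>t_n$, and a union bound over the columns of $X$. The table lists what changes.

| Step in [14] | Replacement |
|---|---|
| First-order optimality and factorization of the error (Proposition V.1) | The comparison $f_n(\hat\beta_n)\le f_n(\beta^*)$ |
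| Passage to the $\ell_1$-norm of the error, cone inequality (Proposition V.2), and norm ratio bound (equation (10)) | Display (5) |
| Hoeffding-type inequality quoted from [12, Proposition 5.10] | Displays (6) and (7) |

The main simplification is the second row. The comparison in the first row is the standard basic inequality [4], [13]. The third row is the classical Chernoff method with a comparison of even moments (cf. [2, Section 2.3]). It is written out so that no work is left inside a citation.

Since (5) holds for every vector in $[-1,1]^p$, it can also be applied to a clipped version of the noise. This replaces $\log p$ by $\log(ep/s)$, an improvement known for the penalized lasso [1]. The clipping is borrowed from the width computations in [3], [10].

**Proposition VI.1.** *Under the hypotheses of Theorem IV.1, fix $s\in\{1,\dots,p\}$, and let $\rho_s$ be $\rho$ with $\log p$ replaced by $\log(ep/s)$. With probability at least $1-(ep/s)^{-\tau}$, for all $\mathcal S$,*
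$$\|\hat\beta_n-\beta^*\|_2\le\max\left\{t_n,\ \rho_s\left(\gamma(t_n;\beta^*,\mathcal S)+\sqrt s\right)\right\}.$$

*Proof.* Use the notation of Section V-A with $L:=(1+\tau)\log(ep/s)\ge1$. Let $\xi'$ be $\xi$ with each entry clipped to $[-1,1]$. Since $\max\{a,0\}^2\le e^{2La}$ for all real $a$, (7) gives
$$\mathbb E\|\xi-\xi'\|_2^2\le\sum_{j=1}^p\mathbb Ee^{2L(|\xi_j|-1)}\le2pe^{-L}\le s\,(ep/s)^{-\tau}.$$
By Markov's inequality, $\|\xi-\xi'\|_2\le\sqrt s$ with the stated probability. On this event, suppose that $r>t_n$. Then (4) holds with $\rho_s$ in place of $\rho$, and (5) holds for $\xi'$. Hence
$$r^2\le\rho_s\left(\langle\xi',\Delta\rangle+\sqrt s\,r\right)\le\rho_s\,r\left(\gamma(t_n;\beta^*,\mathcal S)+\sqrt s\right).$$
Dividing by $r$ gives the claim. □
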